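# COMPUTABLE GLOBAL ERROR BOUNDS FOR THE TENSOR COMPLEMENTARITY PROBLEM WITH A STRONG P-TENSOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mathias–Pang error bound for a linear complementarity problem with a $P$-matrix uses only the natural residual and two constants of the matrix. We prove a bound of this kind for every strong $P$-tensor $\mathcal A$ of order $m\ge4$ and dimension $n$, every $q$ and every test vector. The residual does not involve the unknown solution, and the constants involve $\mathcal A$ only through $\|\mathcal A\|_\infty$ and the Song–Qi quantity $\alpha(T_{\mathcal A})$. After an explicit scaling, the bound has constant $10\|\mathcal A\|_\infty/\alpha(T_{\mathcal A})$ and Hölder exponent $2^{-2n-1}(m-1)^{-n^2}$. We do not determine the best exponent, but it cannot exceed $(m-1)^{1-n}$. An example of order six shows that no such bound holds, with any modulus, for the larger class of $P$-tensors whose complementarity problems are uniquely solvable for all $q$.

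## 1. Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a vector $x\ge0$ with $Mx+q\ge0$ and $x^\top(Mx+q)=0$; see [7]. If $M$ is a $P$-matrix, there is exactly one solution $\hat x$. Mathias and Pang [16] proved that
$$\|u-\hat x\|_\infty\le\frac{1+\|M\|_\infty}{\alpha(M)}\,\|\min\{u,Mu+q\}\|_\infty\qquad\text{for all }u\in\mathbb R^n,\tag{1}$$
where $\alpha(M):=\min_{\|x\|_\infty=1}\max_ix_i(Mx)_i$. The residual in (1) can be evaluated without knowing $\hat x$, and the constant depends only on $\|M\|_\infty$ and $\alpha(M)$. These two features make (1) a certificate of accuracy.

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a real tensor of order $m$ and dimension $n$, and put
$$(\mathcal Ax^{m-1})_i:=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
The tensor complementarity problem TCP$(\mathcal A,q)$ asks for a vector $x$ with
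$$x\ge0,\qquad\mathcal Ax^{m-1}+q\ge0,\qquad x^\top(\mathcal Ax^{m-1}+q)=0.$$
Song and Qi [21] introduced $P$-tensors, together with two analogues $\alpha(T_{\mathcal A})$ and $\alpha(F_{\mathcal A})$ of $\alpha(M)$. Bai, Huang and Wang [1] introduced strong $P$-tensors and proved that for them the solution is unique.

The error bounds known to us for this problem are of three kinds.

- Zheng, Zhang and Huang [23] obtained bounds for $P$-tensors with constants expressed by the two Song–Qi quantities; see also Deb, Dutta and Das [9]. Their residuals are built from $\mathcal A(u-\hat x)^{m-1}$ and $\mathcal A\hat x^{m-1}+q$, so evaluating them requires the solution.
- Hu, Wang and Huang [12] (for quadratic problems) and Pham and Nguyen [18] (for polynomial problems) proved Hölder bounds with explicit exponents. The constants are only shown to exist, separately for each problem. The effective Łojasiewicz inequality of Solernó [20] does bound the constant, but for integer data and in terms of their size.
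- Ling, He and Ling [14, 15] proved bounds under additional growth or regularity hypotheses.

This leaves the question behind [23]: *do $\|\mathcal A\|_\infty$, $\alpha(T_{\mathcal A})$ and the natural residual control the error at all?* The quantity $\alpha(T_{\mathcal A})$ compares a point only with the origin. For a matrix this suffices, because $Mu-M\hat x=M(u-\hat x)$. For a tensor it gives no direct information near a nonzero solution, where the map may be degenerate to an order exponential in $n$.

We show that the answer is yes for all strong $P$-tensors. For instance, if $\|\mathcal A\|_\infty=1$ and $q_i\ge-\alpha(T_{\mathcal A})/2$ for all $i$, which can always be arranged by scaling, then every $u\in\mathbb R^n$ satisfies
$$\|u-\hat x\|_\infty\le\frac{10}{\alpha(T_{\mathcal A})}\max\{r(u),r(u)^\gamma\},\qquad r(u):=\|\min\{u,\mathcal Au^{m-1}+q\}\|_\infty,$$
where
$$\gamma:=2^{-2n-1}(m-1)^{-n^2}.\tag{2}$$
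No symmetry, monotonicity, nonsingularity or strict complementarity is assumed. For large $n$ our exponent is smaller than that of [18], which has the form $m^{-O(n)}$. What is new is the constant, which is explicit and uniform over the class.

The proof rests on parity. We fix the variables one at a time, and each step moves along an algebraic curve. The strong $P$-property forces this curve to have a single real branch. We show that such a branch satisfies a Remez-type inequality, however close the complex branches come to it.

Section 2 collects definitions and cited results. Section 3 contains the error bound, its consequences, and examples showing its limits. Section 4 concludes.

Throughout, $m\ge4$ is even, $d:=m-1$, $n\ge2$ and $[n]:=\{1,\dots,n\}$. We write $\mathbb T_{m,n}$ for the real tensors of order $m$ and dimension $n$, $\|\cdot\|$ for the maximum norm, and $v_+:=\max\{v,0\}$. We put $\|\mathcal A\|:=\|\mathcal A\|_\infty=\max_i\sum_{i_2,\dots,i_m}|a_{ii_2\cdots i_m}|$.

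## 2. Preliminaries

**Definition 2.1.** [17] A map $F:\mathbb R^n\to\mathbb R^n$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. It is a *$P$-function* if $i$ can always be chosen so that this inequality is strict.

**Definition 2.2.** [1, 21] A tensor $\mathcal A\in\mathbb T_{m,n}$ is a *$P$-tensor* if $\max_ix_i(\mathcal Ax^d)_i>0$ for all $x\ne0$. It is a *strong $P$-tensor* if $x\mapsto\mathcal Ax^d$ is a $P$-function on $\mathbb R^n$.

Strong $P$-tensors are $P$-tensors. All $P$-tensors have even order [22], so our parity assumption on $m$ loses nothing.

**Lemma 2.3.** [1] *For every $q$, the TCP$(\mathcal A,q)$ has a solution if $\mathcal A$ is a $P$-tensor, and exactly one solution if $\mathcal A$ is a strong $P$-tensor.*

The quantities of Song and Qi [21] are
$$\alpha(T_{\mathcal A}):=\min_{\|x\|=1}\max_i\|x\|_2^{2-m}x_i(\mathcal Ax^d)_i,\qquad\alpha(F_{\mathcal A}):=\min_{\|x\|=1}\max_ix_i(\mathcal Ax^d)_i^{1/d}.$$
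Both are positive for a $P$-tensor. To treat them together, we call $\alpha>0$ *admissible* for $\mathcal A$ if
$$\max_ix_i(\mathcal Ax^d)_i\ge\alpha\|x\|^m\qquad\text{for all }x\in\mathbb R^n.\tag{3}$$
When $\|x\|=1$, we have $\|x\|_2\ge1$ and $0\le x_i^{d-1}\le1$. Hence $\alpha(T_{\mathcal A})$ and $\alpha(F_{\mathcal A})^d$ are admissible for a $P$-tensor, as is any positive lower bound for either. Every admissible $\alpha$ satisfies $\alpha\le\|\mathcal A\|$.

We use two classical tools. The first is the Remez inequality for intervals.

**Lemma 2.4.** [3, Section 5.1] *Let $V\subseteq U$ be compact intervals of lengths $0<|V|\le|U|$. Every real polynomial $p$ of degree at most $a$ satisfies $\max_U|p|\le(4|U|/|V|)^a\max_V|p|$.*

The second combines Bézout's theorem with the Poisson formula for resultants.

**Lemma 2.5.** [8, Chapters 3 and 4] *Let $f_1,\dots,f_k,g\in\mathbb C[z_1,\dots,z_k]$ have degree at most $d$, and let $\bar f_j$ be the homogeneous part of degree $d$ of $f_j$.*

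(i) *The resultant $\Delta$ of $\bar f_1,\dots,\bar f_k$ is a polynomial in their coefficients. It equals $1$ if $\bar f_j=z_j^d$ for all $j$. It vanishes exactly when the $\bar f_j$ have a common zero in $\mathbb C^k\setminus\{0\}$.*

(ii) *If $\Delta\ne0$, the system $f_1=\dots=f_k=0$ has exactly $d^k$ solutions $\zeta_l\in\mathbb C^k$, counted with multiplicity. Moreover, $\Delta^d\prod_lg(\zeta_l)$ is given by a fixed polynomial in the coefficients of $f_1,\dots,f_k,g$.*

## 3. Error bounds for the TCP$(\mathcal A,q)$

An algebraic function of fixed degree can be arbitrarily small on one interval and of unit size on another. An example is $s+\sqrt{s^2+\varepsilon^2}$ as $\varepsilon\to0$. Known growth inequalities for algebraic functions exclude this by requiring a holomorphic extension to a fixed disc [19], which is not available here. We show that it is also excluded when the defining polynomial changes sign on only one real branch.

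**Lemma 3.1.** *Let $\psi:\mathbb R\to\mathbb R$. Let $P(s,v)$ be a nonzero real polynomial, of degree at most $a\ge1$ in $s$ and at most $b$ in $v$, such that*
$$(v-\psi(s))P(s,v)\ge0\qquad\text{for all }s,v\in\mathbb R.\tag{4}$$
*Let $U_0,U_1$ be closed subintervals of a compact interval $U$, each of length at least $t>0$. If $0<\eta<1$, $|\psi|\le\eta$ on $U_0$, and $|\psi|\ge1$ on $U_1$, then*
$$t\le4\cdot3^{1/a}\,|U|\,\eta^{1/(2a(b+1))}.$$

*Proof.* Write $P=\sum_{j=0}^bp_j(s)v^j=E+O$, where $E$ is even and $O$ is odd in $v$. Multiplying the inequalities (4) at $v$ and $-v$ gives
$$(\psi(s)^2-v^2)\big(E(s,v)^2-O(s,v)^2\big)\ge0.$$
Let $\eta<v<1$. Then $|E|\le|O|$ for $s\in U_0$, and $|O|\le|E|$ for $s\in U_1$. Put $K:=(4|U|/t)^a\ge4$, and let $|\cdot|_U$ be the maximum modulus over $s\in U$. Lemma 2.4 yields
$$|E(\cdot,v)|_U\le K|O(\cdot,v)|_U,\qquad|O(\cdot,v)|_U\le K|E(\cdot,v)|_U.\tag{5}$$

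We now choose $v$ so that a single term of $P$ dominates. Put $c_j:=|p_j|_U$ and $\Theta:=\eta^{-1/(2b+2)}>1$. The interval $[\eta,1]$ splits into at most $b+1$ subintervals, on each of which one index attains $\max_jc_jv^j$ throughout. For one of these subintervals the ratio of the endpoints is at least $\Theta^2$. So there are $v\in(\eta,1)$ and an index $j$ that attains the maximum on all of $[v/\Theta,v\Theta]$. Comparing terms at these two endpoints, we get
$$c_lv^l\le\Theta^{-|l-j|}c_jv^j\qquad\text{for all }l.$$
Hence $\sum_{l\ne j}c_lv^l\le\theta c_jv^j$ with $\theta:=2/(\Theta-1)$. Also $c_j>0$, because $P\ne0$.

Of $E(\cdot,v)$ and $O(\cdot,v)$, the one containing the $j$th term has norm at least $(1-\theta)c_jv^j$. The other has norm at most $\theta c_jv^j$. By (5), $1-\theta\le K\theta$, that is, $\Theta\le2K+3\le3K$. Solving for $t$ gives the assertion. $\square$

For $\kappa\ge1$, let $\mathcal F_\kappa$ be the class of polynomial maps $F:\mathbb R^n\to\mathbb R^n$ such that

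- **(F1)** $F$ is a $P_0$-function;
- **(F2)** each $F_i$ has degree at most $d$, and the absolute values of its coefficients sum to at most $1$;
- **(F3)** $\max_iz_iF_i(z)\ge\kappa^{-1}\|z\|^{d+1}$ whenever $\|z\|\ge1$.

If $\mathcal A$ is a strong $P$-tensor and $\alpha$ is admissible, then $\mathcal Az^d/\|\mathcal A\|$ belongs to $\mathcal F_\kappa$ with $\kappa=\|\mathcal A\|/\alpha$.

Let $F\in\mathcal F_\kappa$ and $\|z\|\ge1$. By (F2), $\|F(z)\|\le\|z\|^d$. So an index $j$ attaining the maximum in (F3) satisfies
$$z_jF_j(z)>0,\qquad|z_j|\ge\|z\|/\kappa,\qquad|F_j(z)|\ge\|z\|/\kappa.\tag{6}$$

The next theorem turns the large-scale condition (F3) into an estimate between arbitrarily close points.

**Theorem 3.2.** *Let $F\in\mathcal F_\kappa$ and $\lambda\in[0,1]^n$, and put $G_i(z):=(1-\lambda_i)F_i(z)+\lambda_iz_i$. Let $\gamma$ be given by (2). Then*
$$\|x-y\|\le10\kappa\,\|G(x)-G(y)\|^\gamma\qquad\text{whenever }\|x\|,\|y\|\le1.\tag{7}$$

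*Proof.* The argument has four parts.

**Part 1. Removing complex zeros at infinity.** As in Canny's generalized characteristic polynomial [4], put
$$H_i(z):=(1-\delta)G_i(z)+\delta z_i^d,\qquad0<\delta<1.$$
Since $G$ is a $P_0$-function and $d$ is odd, $H$ is a $P$-function. It also satisfies (F2). Thus $\|H(z)\|\le1$ for $\|z\|\le1$, and
$$\|H(z)-H(z')\|\le d\kappa^{d-1}\|z-z'\|\qquad\text{for }\|z\|,\|z'\|\le\kappa.\tag{8}$$
Suppose $\|z\|\ge\kappa$, and take $j$ from (6). The numbers $F_j(z)$, $z_j$ and $z_j^d$ have the same sign and modulus at least $\|z\|/\kappa$, and $H_j(z)$ is a convex combination of them. Therefore
$$\|z\|\ge\kappa\quad\Longrightarrow\quad\min\{|z_j|,|H_j(z)|\}\ge\|z\|/\kappa\ \text{ for some }j.\tag{9}$$

For a nonempty $J\subseteq[n]$, regard $H_j$ $(j\in J)$ as polynomials in $z_j$ $(j\in J)$, with the other variables fixed. Their parts of degree $d$ do not depend on the fixed values. The resultant $\Delta_J$ of these parts is a polynomial in $\delta$, equal to $1$ at $\delta=1$. So for all but finitely many $\delta$, every $\Delta_J$ is nonzero. Fix such a $\delta$. It suffices to prove (7) for $H$, since we may then let $\delta\to0$.

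**Part 2. Intermediate points.** For $J\subseteq[n]$ and $w\in\mathbb R^n$, consider the system
$$H_j(z)=w_j\quad(j\in J),\qquad z_j=w_j\quad(j\notin J).\tag{10}$$
By Lemma 2.5 it has $d^{|J|}$ complex solutions, counted with multiplicity, and this number is odd. The nonreal solutions form conjugate pairs of equal multiplicity. There is at most one real solution, because $H$ is a $P$-function. Hence *(10) has exactly one real solution, and its multiplicity is odd.*

Fix $x\ne y$ with $\|x\|,\|y\|\le1$, and put $\varepsilon:=\|H(x)-H(y)\|>0$. We may assume $\varepsilon\le1$, as the estimate is otherwise trivial. For $I\subseteq[n]$, let $z^I$ be the real solution of
$$H_j(z)=H_j(y)\quad(j\in I),\qquad z_j=x_j\quad(j\notin I).$$
Then $z^\emptyset=x$ and $z^{[n]}=y$. For every $j$ we have $|z^I_j|\le1$ or $|H_j(z^I)|\le1$. So (9) gives $\|z^I\|\le\kappa$.

**Part 3. Fixing one more variable.** Let $|I|=k\ge1$ and $N_k:=4d^{2k-1}$. We show that some $J\subset I$ with $|J|=k-1$ satisfies
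$$\|z^I-x\|\le30\kappa\,\eta^{1/N_k},\qquad\text{where }\eta:=\varepsilon+d\kappa^{d-1}\|z^J-x\|.\tag{11}$$
Put $t:=\|z^I-x\|\le2\kappa$. We may assume $t>0$. Choose $i$ with $|z^I_i-x_i|=t$. Then $i\in I$, and we take $J:=I\setminus\{i\}$.

For $s\in\mathbb R$, consider the system
$$H_j(z)=H_j(y)\quad(j\in J),\qquad z_i=s,\qquad z_j=x_j\quad(j\notin I).$$
It has the form (10). Let $\xi(s)$ be its real solution, and let $\zeta_1(s),\dots,\zeta_b(s)$ be all its complex solutions with multiplicity, so that $b=d^{k-1}$. Define
$$\psi(s):=H_i(\xi(s))-H_i(y),\qquad P(s,v):=\prod_{l=1}^b\big(v-H_i(\zeta_l(s))+H_i(y)\big).$$
We verify the hypotheses of Lemma 3.1.

(a) *$P$ is a real polynomial satisfying (4).* Since $\Delta_J$ is a nonzero constant, Lemma 2.5(ii) shows that $P$ is a polynomial in $(s,v)$. For $J=\emptyset$ this is immediate. It is monic of degree $b$ in $v$. For real $s$ and $v$, each conjugate pair of solutions contributes a nonnegative factor, while $\xi(s)$ contributes an odd power of $v-\psi(s)$. This proves (a).

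(b) *The degree of $P$ in $s$ is at most $a:=d^k$.* Let $z_J$ denote the unknown coordinates. As $\Delta_J\ne0$, the parts of degree $d$ in $z_J$ of the equations have norm at least $c\|z_J\|^d$ on $\mathbb C^J$, for some $c>0$. All remaining terms are $O\big((1+|s|)(1+|s|+\|z_J\|)^{d-1}\big)$. Hence $\|\zeta_l(s)\|=O(1+|s|)$. Every coefficient of $P(s,\cdot)$ is therefore $O((1+|s|)^{db})$, and $db=a$.

(c) *$|\psi|\le\eta$ on the interval $U_0$ with endpoints $z^I_i$ and $x_i$.* Let $s\ne s'$. For each $j\ne i$, the points $\xi(s)$ and $\xi(s')$ have the same $j$th coordinate or the same value of $H_j$. The $P$-property must therefore hold at the index $i$, which means that $\psi$ is strictly increasing. Now $\xi(z^I_i)=z^I$ and $\xi(x_i)=z^J$. So $\psi(z^I_i)=0$, and by (8),
$$|\psi(x_i)|\le|H_i(z^J)-H_i(x)|+|H_i(x)-H_i(y)|\le\eta.$$
Monotonicity gives (c).

(d) *$|\psi|\ge1$ on $U_1:=[2\kappa,4\kappa]$.* For $s\in U_1$ we have $\|\xi(s)\|\ge2\kappa$. For $j\ne i$, either $|\xi_j(s)|\le1$ or $|H_j(\xi(s))|\le1$. So the index in (9) is $i$, and $|H_i(\xi(s))|\ge2$. Since $|H_i(y)|\le1$, (d) follows.

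If $\eta\ge1$, then (11) holds because $t\le2\kappa$. If $\eta<1$, apply Lemma 3.1 with $U:=[-\kappa,4\kappa]$. Since $20\cdot3^{1/3}<30$ and $2a(b+1)\le4ab=N_k$, we again obtain (11).

**Part 4. Induction.** Put $\gamma_k:=4^{-k}d^{-k^2}$, so that $\gamma_0=1$ and $\gamma_k=\gamma_{k-1}/N_k$. We claim that
$$\|z^I-x\|\le50\kappa^2\varepsilon^{\gamma_{|I|}}\qquad\text{for all }I\subseteq[n].\tag{12}$$
This is clear for $I=\emptyset$. If it holds for sets of size $k-1$, then the number $\eta$ in (11) is at most $(1+50d)\kappa^{d+1}\varepsilon^{\gamma_{k-1}}$. Since $N_k\ge4d$ and $d\ge3$,
$$(1+50d)^{1/N_k}\le151^{1/12}<\tfrac53,\qquad\kappa^{(d+1)/N_k}\le\kappa.$$
So (11) gives (12) for sets of size $k$.

Finally, take $I=[n]$ and use $\|x-y\|\le2$:
$$\|x-y\|^2\le2\cdot50\kappa^2\varepsilon^{\gamma_n}.$$
As $\gamma=\gamma_n/2$, this is (7) for $H$. $\square$

We now return to the TCP$(\mathcal A,q)$. Given an admissible $\alpha$, choose any $R>0$ with
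$$\alpha R^{m-1}\ge2\|(-q)_+\|,\tag{13}$$
and define the scaled natural residual
$$\varrho(u):=\left\|\min\left\{\frac uR,\ \frac{\mathcal Au^{m-1}+q}{\|\mathcal A\|R^{m-1}}\right\}\right\|.\tag{14}$$
It vanishes exactly at the solutions and requires one evaluation of $\mathcal Au^{m-1}$. The following is our main result.

**Theorem 3.3.** *Let $\mathcal A\in\mathbb T_{m,n}$ be a strong $P$-tensor, let $q\in\mathbb R^n$, and let $\hat x$ be the solution of the TCP$(\mathcal A,q)$. Let $\alpha$ be admissible, for example $\alpha=\alpha(T_{\mathcal A})$ or $\alpha=\alpha(F_{\mathcal A})^{m-1}$. Let $\gamma$, $R$ and $\varrho$ be as in (2), (13) and (14). Then, for every $u\in\mathbb R^n$,*
$$(1+\varrho(u))^{\frac1{m-1}}-1\ \le\ \frac{\|u-\hat x\|}R\ \le\ \frac{10\|\mathcal A\|}\alpha\,\max\{\varrho(u),\varrho(u)^\gamma\}.\tag{15}$$
*If $\|u\|\le R$, the maximum may be replaced by $\varrho(u)^\gamma$.*

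*Proof.* Put
$$\kappa:=\frac{\|\mathcal A\|}\alpha,\quad F(z):=\frac{\mathcal Az^d}{\|\mathcal A\|},\quad p:=\frac q{\|\mathcal A\|R^d},\quad x:=\frac uR,\quad y:=\frac{\hat x}R,$$
and $\Phi(z):=\min\{z,F(z)+p\}$. Then $F\in\mathcal F_\kappa$, $\Phi(y)=0$ and $\|\Phi(x)\|=\varrho(u)$. By (13), $p_j\ge-1/(2\kappa)$ for all $j$.

Let $\|z\|\ge1$, and take $j$ from (6). If $z_j<0$, then $\Phi_j(z)\le z_j\le-\|z\|/\kappa$. If $z_j>0$, then both $z_j$ and $F_j(z)+p_j$ are at least $\|z\|/(2\kappa)$. Thus
$$\|\Phi(z)\|\ge\|z\|/(2\kappa)\qquad\text{for }\|z\|\ge1.\tag{16}$$
In particular, $\|y\|<1$.

For real numbers, $\min\{a,b\}-\min\{a',b'\}$ lies between $a-a'$ and $b-b'$. Following Chen and Xiang [5], we can therefore choose $\lambda\in[0,1]^n$ such that the map $G$ of Theorem 3.2 satisfies
$$\Phi(x)=\Phi(x)-\Phi(y)=G(x)-G(y).\tag{17}$$
For the upper bound there are two cases.

**(C1)** If $\|x\|\le1$, then (7) and (17) give $\|x-y\|\le10\kappa\varrho(u)^\gamma$.

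**(C2)** If $\|x\|>1$, then (16) gives $\|x-y\|\le2\|x\|\le4\kappa\varrho(u)$.

For the lower bound, recall that $\|y\|\le1$. So the values at $x$ and $y$ of a monomial of degree at most $d$ differ by at most $(1+\|x-y\|)^d-1$. Since $G$ satisfies (F2), (17) gives $\varrho(u)\le(1+\|x-y\|)^d-1$. $\square$

Our first consequence is a tensor counterpart of the perturbation bounds in [6]. The perturbed tensor need not be a strong $P$-tensor.

**Corollary 1.** *In the setting of Theorem 3.3, let $\mathcal B\in\mathbb T_{m,n}$ satisfy $\|\mathcal B-\mathcal A\|\le\alpha/2$, and let $q'$ also satisfy (13). Then the TCP$(\mathcal B,q')$ is solvable, and each of its solutions $x'$ satisfies*
$$\frac{\|x'-\hat x\|}R\le\frac{10\|\mathcal A\|}\alpha\left(\frac{\|\mathcal B-\mathcal A\|}{\|\mathcal A\|}+\frac{\|q'-q\|}{\|\mathcal A\|R^{m-1}}\right)^\gamma.$$

*Proof.* The number $\alpha/2$ is admissible for $\mathcal B$. So $\mathcal B$ is a $P$-tensor, and a solution exists by Lemma 2.3. By (3) and complementarity,
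$$\tfrac\alpha2\|x'\|^m\le\max_i(-x'_iq'_i)\le\|x'\|\,\|(-q')_+\|.$$
Hence $\|x'\|\le R$. The minimum in (14) vanishes at $x'$ when $\mathcal Au^d+q$ is replaced by $\mathcal Bu^d+q'$. So $\varrho(x')$ is at most the expression in parentheses, and Theorem 3.3 applies. $\square$

The second consequence is that the qualitative $P$-property implies a uniform one, with explicit constants.

**Corollary 2.** *Let $\mathcal A$ be a $P$-tensor such that $x\mapsto\mathcal Ax^d$ is a $P_0$-function, and let $\alpha$ be admissible. Then, for $R>0$ and $\|x\|,\|y\|\le R$,*
$$\max_i(x_i-y_i)(\mathcal Ax^d-\mathcal Ay^d)_i\ge\|\mathcal A\|R^m\left(\frac{\alpha\|x-y\|}{10\|\mathcal A\|R}\right)^{2/\gamma}.$$
*In particular, $\mathcal A$ is a strong $P$-tensor. Moreover, the strong $P$-tensors form a relatively closed subset of the $P$-tensors.*

*Proof.* By scaling, assume $\|\mathcal A\|=R=1$, so that $F(z):=\mathcal Az^d$ lies in $\mathcal F_{1/\alpha}$. Let $x\ne y$, and put $a_i:=x_i-y_i$ and $b_i:=F_i(x)-F_i(y)$. Choose $\lambda_i\in[0,1]$ to minimize $|\lambda_ia_i+(1-\lambda_i)b_i|$. The minimum is $0$ if $a_ib_i\le0$, and at most $\sqrt{a_ib_i}$ otherwise. Thus $\|G(x)-G(y)\|^2\le(\max_ia_ib_i)_+$, and (7) gives the inequality. The last assertion holds because pointwise limits of $P$-functions are $P_0$-functions. $\square$

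**Remark 1.** The authors of [23] ask how error bounds can be used in the analysis of iterative methods. For a strong $P$-tensor, (15) gives a stopping rule that is valid for any method: if $0<\tau\le1$ and $\varrho(u)\le(\alpha\tau/(10\|\mathcal A\|))^{1/\gamma}$, then $\|u-\hat x\|\le\tau R$. This is a worst-case guarantee and will be very pessimistic for nondegenerate problems.

**Remark 2.** Homogeneity is not essential. Let $f(x)=\mathcal Ax^d+\sum_{k=1}^{d-1}\mathcal A_kx^k$ be a $P_0$-function, where $\mathcal A$ is a $P$-tensor with admissible $\alpha$ and $\mathcal A_k$ has order $k+1$. Choose $R>0$ with
$$\sum_k\|\mathcal A_k\|R^k\le\tfrac12\alpha R^d,\qquad\|(-q)_+\|\le\tfrac14\alpha R^d.$$
Then $2f(Rz)/(3\|\mathcal A\|R^d)$ belongs to $\mathcal F_\kappa$ with $\kappa=3\|\mathcal A\|/\alpha$. The proof of Theorem 3.3 applies to any solution of the complementarity problem for $f+q$. It gives (14)–(15) with $\mathcal Au^d$, $\|\mathcal A\|$ and $\alpha$ replaced by $f(u)$, $3\|\mathcal A\|/2$ and $\alpha/2$.

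We next examine the limits of Theorem 3.3. The standard chain of powers (compare [13]) shows that the exponent must be exponentially small, even when $\|\mathcal A\|/\alpha\le3$.

**Example 1.** Take one tensor entry for each monomial of
$$(\mathcal Ax^d)_1=x_1^d,\qquad(\mathcal Ax^d)_2=x_2^d,\qquad(\mathcal Ax^d)_i=x_i^d-\tfrac12x_1^{d-1}x_{i-1}\quad(3\le i\le n).$$
The $P$-property holds at the first index where two points differ, so $\mathcal A$ is a strong $P$-tensor. Also $\|\mathcal A\|\le3/2$, and an index with $|x_i|=\|x\|$ shows that $\alpha=1/2$ is admissible.

Let $e_1$ be the first unit vector and $q=-e_1$, so that $\hat x=e_1$. For small $t>0$, put $u_1:=1$, $u_n:=t$, and $u_{i-1}:=2u_i^d$ for $3\le i\le n$. Then $\|u-\hat x\|=t$. The only nonzero component of $\mathcal Au^d+q$ is $u_2^d$, which is a constant multiple of $t^{d^{n-1}}$. Hence no exponent larger than $(m-1)^{1-n}$ is possible in (15), whatever the constant.

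The proof of Theorem 3.2 uses the $P$-property outside the nonnegative orthant. The next example shows that it is not enough to assume it on the orthant.

**Example 2.** Let $m=6$, $n=3$ and $h:=x_2^2+x_3^2-x_1^2$. For $0\le\delta\le1$, define tensors $\mathcal A_\delta$, affine in $\delta$, by
$$(\mathcal A_\delta x^5)_1=x_1^5,\qquad(\mathcal A_\delta x^5)_i=2x_1^3h+(h^2+\delta x_1^4)x_i\quad(i=2,3).$$
If $x_1\ne0$, then $x_1(\mathcal A_\delta x^5)_1>0$. If $x_1=0$, then $x_i(\mathcal A_\delta x^5)_i=(x_2^2+x_3^2)^2x_i^2$ for $i=2,3$. So every $\mathcal A_\delta$ is a $P$-tensor. By compactness, the norms $\|\mathcal A_\delta\|$ are bounded, and both Song–Qi quantities are bounded away from zero.

For $\delta>0$, the $P$-property holds for any two distinct points $x,x'\ge0$. This is clear if $x_1\ne x_1'$. Otherwise, order the points so that $h\ge h'$, where $h':=h(x')$. Then $x_i>x_i'$ for some $i\in\{2,3\}$, and
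$$(\mathcal A_\delta x^5-\mathcal A_\delta x'^5)_i=(h^2+\delta x_1^4)(x_i-x_i')+(h-h')\big(2x_1^3+(h+h')x_i'\big).$$
The first term is positive. The second is nonnegative: this is obvious if $h'\ge0$, and if $h'<0$, then $x_i'\le x_1$ and $h+h'\ge-2x_1^2$. Two solutions of one complementarity problem satisfy $(x_i-x_i')(\mathcal A_\delta x^5-\mathcal A_\delta x'^5)_i\le0$ for all $i$. So by Lemma 2.3, the TCP$(\mathcal A_\delta,q)$ has exactly one solution for every $q$ when $\delta>0$.

Now take $q=-e_1$. The points $(1,1,0)$ and $(1,0,1)$ both have natural residual $\delta$. They are at distance $1$ from each other, so one of them has error at least $1/2$. Letting $\delta\to0$, we see that the uniquely solvable $P$-tensors admit no bound of the form (15), even with an arbitrary modulus in place of the power.

For tensor *equations*, in contrast, injectivity does suffice, although we then lose the explicit constants. The proof uses limits of injective maps, in the spirit of Gowda and Sznajder [11]. Put $\beta(\mathcal A):=\min_{\|x\|=1}\|\mathcal Ax^d\|$.

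**Proposition 3.4.** *There are $C,\theta>0$, depending only on $m$ and $n$, with the following property. If $\|\mathcal A\|\le1$ and $x\mapsto\mathcal Ax^d$ is injective on $\mathbb R^n$, then*
$$\beta(\mathcal A)\|x-y\|\le C\|\mathcal Ax^d-\mathcal Ay^d\|^\theta\qquad\text{for }\|x\|,\|y\|\le1.$$

*Proof.* Let $\mathcal K$ be the closure of the set of these tensors. It is compact and semialgebraic. The Łojasiewicz inequality [2, Corollary 2.6.7] says that continuous semialgebraic functions $f,g$ on a compact semialgebraic set with $f^{-1}(0)\subseteq g^{-1}(0)$ satisfy $|g|\le C|f|^\theta$ for some $C,\theta>0$. We apply it in the variables $(\mathcal A,x,y)$. It then suffices to show that $F(x):=\mathcal Ax^d$ is injective whenever $\mathcal A\in\mathcal K$ and $\beta(\mathcal A)>0$.

Choose injective tensor maps $F_k\to F$. Each is proper, hence a homeomorphism of $\mathbb R^n$ by invariance of domain. Let $Z=F^{-1}(w)$ be a nonempty fibre. It is a compact algebraic set, so it is a retract of a neighbourhood $W$. Since $\beta(\mathcal A)>0$, for a small ball $B$ about $w$ and large $k$ we have $Z\subseteq F_k^{-1}(B)\subseteq W$. The middle set is contractible, so its retract $Z$ is contractible.

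A compact real algebraic set of dimension $e\ge1$ has nonzero homology in degree $e$ with coefficients in $\mathbb Z/2$ [2, Section 11.3]. Hence $Z$ is finite and connected, that is, a point. $\square$

**Remark 3.** Induction on the number of free coordinates is classical for $P$-functions [10, 17]. When $m=2$, the function $\psi$ in Part 3 of the proof of Theorem 3.2 is affine, and its slope is a Schur complement. Lemma 3.1 takes the place of this linearity for $m\ge4$.

## 4. Conclusions

For a strong $P$-tensor, the natural residual controls the error with explicit constants that involve the tensor only through its order, its dimension, its norm and one Song–Qi quantity. The same holds for perturbations of the data. For $P$-tensors, unique solvability for all $q$ does not give such control.

We have not found the best exponent. For bounds whose constant depends only on $m$, $n$ and $\|\mathcal A\|/\alpha$, it lies between $2^{-2n-1}(m-1)^{-n^2}$ and $(m-1)^{1-n}$. Closing this gap, and making Proposition 3.4 explicit, are left open.
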